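\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{center}
{\LARGE A direct proof of determination by metric slopes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Daniilidis and Salas proved that two continuous coercive functions with the same finite metric slope coincide as soon as they agree at their critical points. We give a proof that evaluates the slopes at a single point and needs no descent lemma, no preliminary strict comparison and no approximation.

\vspace{0.55cm}

\noindent\textbf{Key words} Metric slope, comparison principle, determination of a function.

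\vspace{0.55cm}

\noindent\textbf{AMS Subject Classification} \ \textit{Primary} 49J52; \textit{Secondary} 30L15, 58E05

\section{Introduction}

The steepest rate at which a real-valued function $f$ on a metric space $(M,d)$ decreases from a point $x$ is measured by its \emph{metric slope}
\begin{equation}
|\nabla f|(x)=\limsup_{y\rightarrow x}\frac{(f(x)-f(y))^{+}}{d(x,y)}.
\label{eq:slope}
\end{equation}
Here $t^{+}=\max\{t,0\}$, and the slope is $0$ at isolated points. The definition is due to De Giorgi, Marino and Tosques \cite{DMT} and underlies the theory of gradient flows in metric spaces \cite{AGS}.\smallskip

This scalar quantity often suffices to identify $f$. For continuous convex functions that are bounded from below, it does so up to a constant: see \cite{BCD} for the smooth case, \cite{PSV} for Hilbert spaces and \cite{TZ} for Banach spaces. Daniilidis and Salas \cite[Theorem~2.4]{DS} obtained a counterpart in arbitrary metric spaces, in which coercivity and knowledge of the values at critical points take the place of convexity. Their result is Theorem~\ref{thm:main} below.\footnote{Results of \cite{DLS,DMS,DS,IZ} are numbered as in the arXiv versions.}\smallskip

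The proofs of this theorem that we know of have three stages.

\begin{itemize}
\item A \emph{descent lemma}: if $|\nabla f|(x)>|\nabla g|(x)$, one finds points near $x$ towards which $f$ decreases, and does so by more than $g$.

\item A \emph{strict comparison}: if $|\nabla f|>|\nabla g|$ outside the critical set of $f$, then $f-g$ is bounded from below by its infimum over that set.

\item An \emph{approximation}: the strict comparison is applied to a perturbation such as $(1+\varepsilon)f$, the error is controlled, and $\varepsilon$ is sent to $0$.
\end{itemize}

In \cite{DS}, and in its extension to abstract descent moduli \cite{DMS}, the second stage is a transfinite induction. Two later works simplified this stage. Daniilidis, Le and Salas \cite[Section~2.1]{DLS} maximize $g-f$ over the compact sublevel sets of $f$, and treat the maximizers of $f$ by a separate argument. Ivanov and Zlateva \cite[Proposition~2]{IZ}, following an idea that they attribute to Daniilidis, minimize $f$ subject to $f-g\leq(f-g)(x)$. Their descent lemma \cite[Lemma~4]{IZ} says that restricting $f$ to this feasible set preserves its slope wherever $|\nabla f|>|\nabla g|$. Completed by the approximation of \cite[Proposition~2.3]{DS}, theirs is the shortest earlier proof known to us, and the closest to the one below.\smallskip

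The purpose of this note is to replace the three stages by a single step. We keep from \cite{IZ} the idea of minimizing $f$ under a constraint, but we constrain the \emph{quotient} of the two functions. After a translation making $f$ positive, any point $x$ with $g(x)>f(x)$ supplies a number $\lambda=g(x)/f(x)>1$, and we minimize $f$ subject to $g\geq\lambda f$. The constraint fails at every point where $f$ is lower than at the minimizer $z$, and one subtraction gives $\lambda|\nabla f|(z)\leq|\nabla g|(z)$. Thus no descent points have to be found, and equal slopes are handled directly. Moreover, $f$ and $g$ differ at every feasible point, so there is no error term to remove afterwards.\smallskip

Rescaling one of the two functions is a classical device for eikonal equations (see \cite{Ishii} and, in metric spaces, \cite[Appendix]{LM}). It is behind the third stage above, and constraints on $rf-g$ with $r>1$ occur in the study of the global slope in \cite[Theorem~1]{IZ}. The monotonicity of the slope that we use is the one taken as an axiom in \cite[Definition~3.1]{DMS}. Our contribution is the choice of feasible set and the direct argument that it allows. Section~\ref{sec:main} contains the whole proof, whose only external ingredient is the Weierstrass theorem. Section~\ref{sec:relax} is a complement, where the same argument is used to weaken the hypotheses.\smallskip

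We use the terminology of \cite{DS}. Throughout, $(M,d)$ is a nonempty metric space and $\tau$ is a topology on $M$. No relation between $\tau$ and $d$ is assumed, and slopes always refer to $d$. We write
\[
\mathrm{Crit}(f)=\{x\in M:|\nabla f|(x)=0\},\qquad [f\leq\alpha]=\{x\in M:f(x)\leq\alpha\},
\]
and use brackets in the same way for other inequalities.

\begin{definition}[$\tau$-coercivity]
We say that $f:M\rightarrow\mathbb{R}$ is \emph{$\tau$-coercive} when $[f\leq\alpha]$ is $\tau$-compact for each real $\alpha<\sup_{M}f$.
\end{definition}

\noindent No compactness is required at the level $\sup_{M}f$, even if this level is attained.

\section{Main results}
\label{sec:main}

We begin by recording the Weierstrass theorem in the form suited to this definition.

\begin{lemma}[attainment]
\label{lem:min}
A $\tau$-continuous, $\tau$-coercive function $f:M\rightarrow\mathbb{R}$ attains its minimum on every nonempty $\tau$-closed set $F\subset M$.
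\end{lemma}

\noindent\textbf{Proof.} This is clear if $f$ is constant on $F$. Otherwise, take $a\in F$ with $f(a)<\sup_{M}f$. The set $F\cap[f\leq f(a)]$ is nonempty and $\tau$-compact, so $f$ has a minimizer on it, and this point minimizes $f$ on $F$.\hfill$\Box$

\begin{proposition}[Comparison Principle]
\label{prop:comp}
Let $f,g:M\rightarrow\mathbb{R}$ be $\tau$-continuous, let $f$ be $\tau$-coercive and let $c\in\mathbb{R}$. Assume that
\begin{enumerate}
\item[(i)] $|\nabla g|\leq|\nabla f|<+\infty$ on $M$;
\item[(ii)] $g\leq f+c$ on $\mathrm{Crit}(f)$.
\end{enumerate}
Then $g\leq f+c$ on $M$.
\end{proposition}

\noindent\textbf{Proof.} By Lemma~\ref{lem:min}, $f$ is bounded from below. Adding constants to $f$ and $g$, we may therefore assume that $f>0$ and $c=0$.

Suppose that $\lambda:=g(x)/f(x)>1$ for some $x\in M$. The set $F=[g\geq\lambda f]$ is $\tau$-closed and contains $x$, so $f$ has a minimizer $z$ on $F$. If $f(y)<f(z)$, then $y\notin F$, that is, $g(y)<\lambda f(y)$. Subtracting this from $g(z)\geq\lambda f(z)$, we get
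\begin{equation}
\lambda\,(f(z)-f(y))^{+}\leq(g(z)-g(y))^{+}.
\label{eq:key}
\end{equation}
For all other $y\in M$, \eqref{eq:key} holds because its left-hand side is $0$. Hence, by \eqref{eq:slope} and (i),
\[
\lambda\,|\nabla f|(z)\leq|\nabla g|(z)\leq|\nabla f|(z)<+\infty.
\]
As $\lambda>1$, this forces $|\nabla f|(z)=0$. Now (ii) gives $g(z)\leq f(z)<\lambda f(z)$, which contradicts $z\in F$.\hfill$\Box$

\bigskip

The theorem of Daniilidis and Salas follows by symmetry.

\begin{theorem}[Determination Theorem]
\label{thm:main}
Let $f,g:M\rightarrow\mathbb{R}$ be $\tau$-continuous and $\tau$-coercive, and let $c\in\mathbb{R}$. Assume that
\begin{enumerate}
\item[(i)] $|\nabla f|=|\nabla g|<+\infty$ on $M$;
\item[(ii)] $g=f+c$ on $\mathrm{Crit}(f)$.
\end{enumerate}
Then $g=f+c$ on $M$.
\end{theorem}

\noindent\textbf{Proof.} By (i), $\mathrm{Crit}(f)=\mathrm{Crit}(g)$. Thus Proposition~\ref{prop:comp} applies both to $(f,g,c)$ and to $(g,f,-c)$.\hfill$\Box$

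\section{Relaxation of the assumptions and an illustrative example}
\label{sec:relax}

The examples in \cite[Section~3]{DS} show that one cannot simply delete coercivity, the condition on the critical set, or finiteness of the slope. The last two can nevertheless be relaxed, because our proof invokes them only at the point $z$. Letting $\lambda$ vary shows that, when the conclusion fails, they must fail at many points. The resulting statement is in the spirit of Zygmund's monotonicity criterion for functions of one variable (see \cite{Saks}), where an exceptional set is also measured through its image.

Below, $\mathcal{L}^{\ast}$ denotes Lebesgue outer measure on $\mathbb{R}$, and local minimizers are understood with respect to $d$.

\begin{proposition}[comparison with an exceptional set]
\label{prop:exc}
Let $f,g:M\rightarrow\mathbb{R}$ be $\tau$-continuous, let $f$ be $\tau$-coercive and let $g$ be lower semicontinuous for $d$. Let $c\in\mathbb{R}$ and let $N\subset M$ contain no local minimizer of $f$. Assume that
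\begin{enumerate}
\item[(i)] $|\nabla g|\leq|\nabla f|<+\infty$ on $M\setminus N$;
\item[(ii)] $g\leq f+c$ on $\mathrm{Crit}(f)\setminus N$.
\end{enumerate}
Then $g\leq f+c+\mathcal{L}^{\ast}(g(N))$ on $M$.
\end{proposition}

\noindent\textbf{Proof.} Since $\mathcal{L}^{\ast}$ is translation invariant, we may again assume that $c=0$ and $m:=\min_{M}f>0$. It is enough to consider a point $x$ with $g(x)>f(x)$. For each $\lambda$ in the interval $I=(1,g(x)/f(x)]$, let $z_{\lambda}$ minimize $f$ on $F_{\lambda}=[g\geq\lambda f]$, a $\tau$-closed set containing $x$. Then $z_{\lambda}\in N$, for otherwise the argument of Proposition~\ref{prop:comp} would give a contradiction at $z=z_{\lambda}$.

In particular, $z_{\lambda}$ is not a local minimizer of $f$, so there are points $y_{n}$ with $d(y_{n},z_{\lambda})\rightarrow0$ and $f(y_{n})<f(z_{\lambda})$. They lie outside $F_{\lambda}$, whence $g(y_{n})<\lambda f(y_{n})<\lambda f(z_{\lambda})$. Lower semicontinuity yields $g(z_{\lambda})\leq\lambda f(z_{\lambda})$, and equality holds because $z_{\lambda}\in F_{\lambda}$.

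For $\lambda<\mu$ in $I$ we have $F_{\mu}\subset F_{\lambda}$. Therefore $f(z_{\mu})\geq f(z_{\lambda})\geq m$ and
\[
g(z_{\mu})-g(z_{\lambda})=\mu f(z_{\mu})-\lambda f(z_{\lambda})\geq m\,(\mu-\lambda).
\]
Thus $g(z_{\lambda})\mapsto\lambda$ is a well-defined $(1/m)$-Lipschitz map from a subset of $g(N)$ onto $I$. Consequently,
\[
\mathcal{L}^{\ast}(g(N))\geq m\,\mathcal{L}^{\ast}(I)=\frac{m}{f(x)}\,\big(g(x)-f(x)\big).
\]
The same inequality for $f+k$ and $g+k$, with $k>0$, differs only in that the factor $m/f(x)$ becomes $(m+k)/(f(x)+k)$. Letting $k\rightarrow+\infty$ gives the result.\hfill$\Box$

\begin{corollary}[infinite slopes]
Let $f,g:M\rightarrow\mathbb{R}$ be continuous and coercive for the metric topology, and let $c\in\mathbb{R}$. Assume that
\begin{enumerate}
\item[(i)] $|\nabla f|=|\nabla g|$ on $M$, the value $+\infty$ being allowed;
\item[(ii)] $g=f+c$ on $\mathrm{Crit}(f)$;
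\item[(iii)] both $f$ and $g$ map $N=[\,|\nabla f|=+\infty\,]$ to a Lebesgue null set (as happens if $N$ is countable).
\end{enumerate}
Then $g=f+c$ on $M$.
\end{corollary}

\noindent\textbf{Proof.} The slope vanishes at local minimizers, so $N$ contains no local minimizer of $f$ or of $g$. Apply Proposition~\ref{prop:exc} to $(f,g,c)$ and to $(g,f,-c)$.\hfill$\Box$

\bigskip

A variant of \cite[Example~3.3]{DS} shows that the bound in Proposition~\ref{prop:exc} is sharp.

\begin{example}
Let $C\subset M=[0,1]$ be the Cantor set and let $\mathfrak{c}$ be the Cantor function. Take
\[
f(t)=t,\qquad g(t)=t+\mathfrak{c}(t),\qquad N=C\setminus\{0\},\qquad c=0.
\]
Outside $C$ both slopes equal $1$. At $0$, the only local minimizer of $f$, both functions and both slopes vanish. Hence Proposition~\ref{prop:exc} applies with the usual topology. The function $g$ is a bijection of $[0,1]$ onto $[0,2]$, and it acts as a translation on each component of $[0,1]\setminus C$. These components have total length $1$, so
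\[
\mathcal{L}^{\ast}(g(N))=1=g(1)-f(1).
\]
\end{example}

\bigskip

\noindent\textit{Final conclusion}. The determination theorem reduces to inequality \eqref{eq:key} at a lowest point of the set $[g\geq\lambda f]$. Each hypothesis has a separate role: continuity and coercivity allow the normalization and produce this point, the condition on the slopes makes it critical, and the prescribed critical values rule it out. Since \eqref{eq:key} holds for every $y\in M$ and does not involve the distance, Section~\ref{sec:main} applies unchanged to the global slope, obtained by replacing the upper limit in \eqref{eq:slope} with a supremum over $y\neq x$.

\end{document}
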